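\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{The Exact Diversity Order of the Ordered Eigenvalues of Rayleigh MIMO
Channels with a Finite Precoder Codebook}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error rate of multiple beamforming is governed by the ordered eigenvalues
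of the precoded channel. On an $M\times N$ Rayleigh channel with an ideal
precoder, the $p^{th}$ eigenvalue has diversity order $(M-p+1)(N-p+1)$. In
practice, the precoder is one of $B$ fixed $N\times S$ matrices of bounded
power. We determine the best diversity order of the $p^{th}$ eigenvalue over
all such codebooks and all selection rules, for every $B$, $S\le N$, and
$p\le\min(M,S)$. Almost every codebook attains it. The formula combines the
exponents of the Wishart pdf with a rank threshold, which we compute exactly
and which a count of dimensions can get wrong. As a result, $S$ separately
coded streams with a zero-forcing receiver, where $S\le M$ and $S<N$, can reach
the diversity order of ideal beamforming if and only if
$B\ge\min\{M+N-2S+1,\,S(N-S)+1\}$. Antenna selection uses $\binom NS$ precoders
for the same purpose. For $S<N$, we also show that the smallest relative excess
in outage probability is of order $B^{-1/(N-S)}$ for large $B$, uniformly at
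high signal-to-noise ratio.
\end{abstract}

\section{Introduction}

Multiple beamforming sends data streams over the eigenmodes of a
Multiple-Input Multiple-Output (MIMO) channel, which are found by singular value
decomposition (SVD). With $N$ transmit antennas, $M$ receive antennas, and
Rayleigh fading, the $p^{th}$ eigenmode has diversity order
$D_p=(M-p+1)(N-p+1)$ \cite{Sengul}, \cite{Ordonez}. In a coded system, the
Pairwise Error Probability (PEP) involves a weighted sum of ordered
eigenvalues. Park and Ayanoglu \cite{PA} bounded the marginal pdf of these
eigenvalues and obtained the exponent $D_p$, where $p$ is the index of the first
nonzero weight. This result underlies the design rules for coded multiple
beamforming \cite{PAbicmb}.

That analysis lets the precoder be an arbitrary function of the channel. A
system with limited feedback or an analog beamformer must instead select its
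$N\times S$ precoder from a codebook of $B$ matrices \cite{LHsm}. The effect on
diversity is understood for $p=1$. Love and Heath showed that full diversity
holds exactly when the codebook spans $\CC^N$, which takes $\lceil N/S\rceil$
precoders \cite{LHbf}, \cite{LHostbc}. For the weaker eigenmodes, which limit
spatial multiplexing, sufficient sizes are known. The $\binom NS$ antenna subsets
give diversity order $D_S$ with a zero-forcing (ZF) receiver \cite{Zhang},
\cite{Jalden}. Mondal and Heath gave a general sufficient amount of feedback
\cite{Mondal}. Lossless rank condensers \cite{FG}, combined with a compactness
argument, show that $S(N-S)+1$ precoders are enough. Jiang and Varanasi obtained
diversity order $D_j$ on every layer $j$ of a successive cancellation receiver by
feeding back an ordering of the antennas \cite{JV}. For $p\ge2$, we know of no
general formula for the smallest sufficient codebook, or for the best diversity
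order of a smaller one.

This paper gives both formulas. The best diversity order with $B$ precoders is
\begin{equation}\label{eq:intro}
d=(M-p+1)(N-p+1)-\sum_{i=p}^{R}\bigl(M+N-2i+1-B(S-p+1)\bigr)^+ .
\end{equation}
Here $R$ is the largest rank for which, whatever the codebook, some channel of
that rank makes the $p^{th}$ eigenvalue vanish for all $B$ precoders. We compute
$R$ explicitly. It follows that the codebook size needed for full diversity grows
at most linearly with the number of antennas, for any number of streams. We
also show that $M+N-1$ precoders give all the layer diversity orders of
\cite{JV}, and we find the rate at which the remaining loss vanishes as $B$ grows.

Several tools are borrowed. The view of diversity as a codimension is due to
Zheng and Tse \cite{ZT}. We decouple the precoders by means of Kleiman's
transversality argument \cite{Kleiman}. The calculation of $R$ rests on a
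theorem of Schofield \cite{Schofield}, which Reineke used in a similar way for
dimension expanders \cite{Reineke}. For $p=S$, the resulting condition is
classical Schubert calculus, and it appears as the limit on subspace designs in
\cite{BCDZ}.

\section{Problem Statement}

The channel $\bH\in\CC^{M\times N}$ has independent $\mathcal{CN}(0,1)$ entries and
is known to the receiver. Let $X=\max(M,N)$ and $Y=\min(M,N)$. For a matrix $\bA$,
let $\mu_j(\bA)$ be the $j^{th}$ largest eigenvalue of $\bA^\dag\bA$, taken to be
zero for $j>\rank\bA$. We write $\mu_j=\mu_j(\bH)$. On $\mu_1>\cdots>\mu_Y>0$, the
joint pdf \cite{Edelman} satisfies
\begin{equation}\label{eq:pdf}
\rho(\mu_1,\ldots,\mu_Y)=c_{M,N}\prod_{i=1}^Y\mu_i^{X-Y}e^{-\mu_i}
\prod_{i<j}(\mu_i-\mu_j)^2\le c_{M,N}\prod_{i=1}^Y\mu_i^{w_i-1}e^{-\mu_i},
\end{equation}
where $w_i=M+N-2i+1$ and we have used $\mu_i-\mu_j\le\mu_i$. Note that
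$D_p=\sum_{i=p}^Yw_i$.

Fix $1\le p\le S\le N$ with $p\le M$. A \emph{codebook} is a list
$\cF=(\bF_1,\ldots,\bF_B)$ of $N\times S$ matrices of rank $S$ and spectral norm at
most one. The norm constraint allows power loading, but it excludes unbounded
power control over time. A \emph{selection rule} is a measurable map
$\bH\mapsto b(\bH)$. Given nonnegative weights $\alpha_j$ whose first nonzero
element is $\alpha_p$, we study
\begin{equation}\label{eq:J}
J(\gamma)=E\Bigl[\exp\Bigl(-\gamma\sum_{j=1}^S\alpha_j\,
\mu_j(\bH\bF_{b(\bH)})\Bigr)\Bigr],\qquad
P_\cF(x)=\Pr\Bigl(\max_b\mu_p(\bH\bF_b)\le x\Bigr),
\end{equation}
where $\gamma$ is the signal-to-noise ratio. The diversity order is the limit of
$-\log J(\gamma)/\log\gamma$ as $\gamma\to\infty$. We have
\begin{equation}\label{eq:JP}
e^{-\sum_j\alpha_j}P_\cF(1/\gamma)\le J(\gamma)\le
\int_0^\infty e^{-t}P_\cF\bigl(t/(\gamma\alpha_p)\bigr)\,dt .
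\end{equation}
The first inequality holds for every rule, and the second holds for the rule
that maximizes $\mu_p(\bH\bF_b)$. It is therefore enough to analyze the outage
probability $P_\cF$.

Two systems lead to (\ref{eq:J}). In hybrid beamforming, $\bF_b$ is the analog
stage, and coded SVD beamforming is applied to the effective channel $\bH\bF_b$.
Then $J$ is the PEP bound of \cite{PA} for that channel. In limited feedback
spatial multiplexing, $S\le M$ and the transmitter learns only the index $b$.
With $\bA=\bH\bF_b$, the weakest stream of a ZF receiver has gain
$\min_j1/[(\bA^\dag\bA)^{-1}]_{jj}$, which lies between $\mu_S(\bA)$ and
$S\mu_S(\bA)$. Separately coded streams thus correspond to $p=S$.

Throughout, we put
\[
k=p-1,\qquad s=S-p+1 .
\]
The symbols $c$ and $C$ denote positive constants that may change from line to
line. They never depend on $\bH$, $x$, or $\gamma$. In a statement about a given
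codebook, they may depend on that codebook.

\section{An Upper Bound to the Conditional Outage Probability}

When $BS>N$, the matrices $\bH\bF_b$ satisfy linear relations and have no joint
pdf. We handle this dependence by conditioning on the eigenvalues of $\bH$. For a
generic codebook, the precoders then fail together no more often than
independent ones would, up to a constant. Moreover, they cannot all fail unless
$\bH$ is close to a matrix of rank $R$.

\subsection{Unavoidable Ranks}

A channel with kernel $U$ has $\mu_p(\bH\bF_b)=0$ for all $b$ exactly when
\begin{equation}\label{eq:block}
\dim(U\cap\spn\bF_b)\ge s,\qquad b=1,\ldots,B .
\end{equation}
We call $r\in\{k,\ldots,N\}$ \emph{unavoidable} if every codebook admits a
subspace $U\subset\CC^N$ of dimension $N-r$ that satisfies (\ref{eq:block}), and
\emph{avoidable} otherwise. The rank $k$ is unavoidable. Since $U$ can be
enlarged, the unavoidable ranks form an interval. Let $R$ be the largest
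unavoidable rank that does not exceed $Y$.

Comparing unknowns with equations suggests the condition $Bs(r-k)\le r(N-r)$.
This condition is not sufficient. To state the correct one, let $a_0=0$, let
$a_{i+1}=B/(B-a_i)$ as long as $a_i<B$, and define
\begin{equation}\label{eq:Lambda}
\Lambda_B=\{a_i\}_i\ \cup\ \{B-a_i\}_i\ \cup\
\{\lambda\in\mathbb R:\lambda(B-\lambda)\ge B\}.
\end{equation}
Thus $\Lambda_1=\{0,1\}$, $\Lambda_2=\{0,1,2\}$, and
$\Lambda_3=\{0,1,\frac32,2,3\}$. For $B\ge4$, the last set in (\ref{eq:Lambda}) is
a closed interval, and the $a_i$ increase to its left endpoint. Every integer
from $0$ to $B$ belongs to $\Lambda_B$. This set was found by Kruglyak,
Rabanovich, and Samoilenko \cite{KRS} as the set of $\lambda$ for which
$\lambda\bI$ is a sum of $B$ orthogonal projections on a Hilbert space.

\begin{theorem}\label{th:rank}
A rank $r\in\{k,\ldots,N\}$ is unavoidable if and only if some
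$\lambda\in\Lambda_B$ satisfies
\begin{equation}\label{eq:crit}
Bs\le\lambda(N-r)\qquad\text{and}\qquad\lambda(r-k)\le r .
\end{equation}
This condition reduces to $Bs(r-k)\le r(N-r)$ when $p=S$, and also when $r=p$
and $S<N$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:rank}.
\end{IEEEproof}

\subsection{Generic Codebooks}

Let $\bF^{(l)}$ consist of the first $l$ columns of $\bF$. The spans of
$\bF^{(1)},\ldots,\bF^{(S)}$ form a flag $[\bF]$, and we let $\cG$ be the manifold
of all such flags. The group of invertible lower triangular $N\times N$ matrices
has finitely many orbits on $\cG$, the Schubert cells. The group $GL_N(\CC)$ acts
on all the factors of $\cG^B$ at once. We call a codebook \emph{generic} if the
following two conditions hold.
\begin{itemize}
\item[G1)] The $GL_N(\CC)$-orbit of $[\cF]=([\bF_1],\ldots,[\bF_B])$ is transversal
in $\cG^B$ to every product of Schubert cells.
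\item[G2)] For every $p\le S$ and every rank $r$ that is avoidable for this $p$,
no subspace of dimension $N-r$ satisfies (\ref{eq:block}).
\end{itemize}
These conditions do not involve $M$ or the weights. Define
$\beta_j(x)=\prod_{i=j}^Y\min\{1,x/\mu_i\}$.

\begin{theorem}\label{th:cond}
There is a nonzero polynomial in the entries of $\bF_1,\ldots,\bF_B$ that
vanishes on every codebook that is not generic. A generic codebook has the
following properties.

(a) For all $x_b>0$ and all $1\le j_b\le l_b\le S$ with $j_b\le Y$,
\[
\Pr\Bigl(\mu_{j_b}\bigl(\bH\bF_b^{(l_b)}\bigr)\le x_b\text{ for all }b\ \Big|\
\mu_1,\ldots,\mu_Y\Bigr)\le C\prod_{b=1}^B\beta_{j_b}(x_b)^{\,l_b-j_b+1}.
\]

(b) If $R<Y$, then $\mu_{R+1}\le C\max_b\mu_p(\bH\bF_b)$ for every $\bH$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:cond}.
\end{IEEEproof}

Since genericity depends only on the flags, independent uniformly distributed
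precoders with orthonormal columns are generic with probability one. Also, a
nonzero polynomial cannot vanish on a grid whose side exceeds its degree. Hence,
for all sufficiently large $q$, there are generic phase-only codebooks whose
entries are $q^{th}$ roots of unity divided by $\sqrt{NS}$.

\section{Calculation of the Diversity Order}

For a generic codebook, Theorem \ref{th:cond} gives
\begin{equation}\label{eq:master}
P_\cF(x)\le C\,E\Bigl[\prod_{i=p}^R\min\{1,x/\mu_i\}^{Bs}
\prod_{i=R+1}^Y\mathbf 1\{\mu_i\le Cx\}\Bigr].
\end{equation}
We insert the bound (\ref{eq:pdf}) and drop the ordering of the variables. The
expectation then splits into one-dimensional integrals. For $0<x\le1$ and
positive integers $u$ and $w$,
\begin{equation}\label{eq:elem}
\int_0^\infty\min\{1,x/t\}^u\,t^{w-1}e^{-t}\,dt\le
\begin{cases}Cx^{\min(u,w)},&u\ne w,\\ Cx^{w}\log(e/x),&u=w.\end{cases}
\end{equation}
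An index $i<p$ contributes a constant, and an index $i>R$ contributes
$Cx^{w_i}$. The total exponent is
\begin{equation}\label{eq:d}
d=\sum_{i=p}^R\min(Bs,w_i)+\sum_{i=R+1}^Yw_i
=\min_{k\le r\le R}\bigl\{(M-r)(N-r)+Bs(r-k)\bigr\},
\end{equation}
which is the same as (\ref{eq:intro}). The second equality holds because the
$w_i$ decrease strictly. For the same reason, at most one logarithm occurs. Our
main result is that no codebook improves on this exponent.

\begin{theorem}\label{th:main}
Let $1\le p\le S\le N$, $p\le M$, and $B\ge1$. Let $d$ be given by (\ref{eq:d}),
and let $0<x\le1$.

(a) Every codebook satisfies $P_\cF(x)\ge\frac12\bigl(x/(2MN)\bigr)^d$.

(b) Every generic codebook satisfies $P_\cF(x)\le Cx^d\log(e/x)$. The logarithm
can be omitted unless $Bs=w_i$ for some $p\le i\le R$.

Hence $d$ is the largest diversity order of (\ref{eq:J}) over all codebooks and
selection rules, even if these depend on $\gamma$. Every generic codebook attains
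it with the rule that maximizes $\mu_p(\bH\bF_b)$.
\end{theorem}
\begin{IEEEproof}
Part (b) was derived above, and part (a) is proved in Appendix \ref{app:main}.
The last assertions follow from (\ref{eq:JP}).
\end{IEEEproof}

For $S=N$, we have $R=k$ and recover the exponent $D_p$ of \cite{PA}. The
exponent $d$ also holds for correlated Rayleigh and Rician channels with a
nonsingular covariance. Indeed, their densities lie between constant multiples
of the densities of two scaled copies of $\bH$. For a ZF receiver with separately
coded streams of equal rate and total multiplexing gain $t\in[0,S]$, the outage
threshold is $x\asymp\gamma^{t/S-1}$. The optimal diversity-multiplexing tradeoff
of that system is therefore $d(1-t/S)$, with $d$ evaluated at $p=S$.

\begin{corollary}\label{cor:size}
Let $S<N$. The diversity order $D_p$ is attainable if and only if
\[
B\ge B_p:=\left\lceil\frac{\min\{M+N-2p+1,\ p(N-p)+1\}}{S-p+1}\right\rceil .
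\]
\end{corollary}
\begin{IEEEproof}
By (\ref{eq:d}), $d=D_p$ exactly when $Bs\ge w_p$ or $R=k$. Since $p\le Y$, the
latter means that the rank $p$ is avoidable. By Theorem \ref{th:rank}, this is
equivalent to $Bs>p(N-p)$.
\end{IEEEproof}

The selection rule in Theorem \ref{th:main} depends on $p$. The next corollary
serves all indices with one rule, and its second part needs no SVD stage. Let
$g_j$ be the squared magnitude of the $j^{th}$ diagonal entry of the triangular
factor in the QR decomposition of $\bH\bF_{b(\bH)}$. It is the ZF gain of layer $j$
once layers $j+1,\ldots,S$ have been cancelled correctly.

\begin{corollary}\label{cor:all}
Let $S\le Y$, and let the codebook be generic.

(a) If $S<N$ and $B\ge B_S$, a single selection rule gives (\ref{eq:J}) the
diversity order $D_p$ for every $p$ and all corresponding weights.

(b) If $B\ge M+N-1$, a single selection rule gives
$\Pr(g_j\le x)\le Cx^{D_j}\log(e/x)$ for all $j\le S$ and $0<x\le1$. No codebook
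with $B<N$ has this property.
\end{corollary}
\begin{IEEEproof}
Let $l_j=S$ in (a) and $l_j=j$ in (b), and put
$h_{j,b}=\mu_j(\bH\bF_b^{(l_j)})$. In (b), we have $g_j\ge h_{j,b(\bH)}$. Select the
index that attains $\xi=\max_b\min_jh_{j,b}^{D_j}$. Since $h_{j,b(\bH)}\le x$ implies
$\xi\le x^{D_j}$, it is enough to prove
$\Pr(\xi\le\delta)\le C\delta\log(e/\delta)$ for $0<\delta\le1$.

Suppose first that $u_j:=B(l_j-j+1)\ge w_j$ for all $j$. This is true in (b). It
is true in (a) when $B\ge w_S$, because $w_S\ge2$ and $w_j=w_S+2(S-j)$. If
$\xi\le\delta$, each $b$ has an index $j_b$ with $h_{j_b,b}\le\delta^{1/D_{j_b}}$. We sum
Theorem \ref{th:cond}(a) over the choices of $(j_b)$ and bound each product by
the $B^{th}$ power of its largest factor. With (\ref{eq:pdf}) and
(\ref{eq:elem}), this gives
\[
\Pr(\xi\le\delta)\le C\sum_{j=1}^SE\bigl[\beta_j(\delta^{1/D_j})^{u_j}\bigr]
\le C\delta\log(e/\delta).
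\]

The remaining case is (a) with $B>S(N-S)$, where the rank $S$ is avoidable for
$p=S$. Let $\bV$ hold the first $S$ right singular vectors of $\bH$. By
(\ref{eq:compact}) in Appendix \ref{app:cond}, some $b$ has
$\mu_S(\bV^\dag\bF_b)\ge c$. For this $b$, we have $h_{j,b}\ge c\mu_j$ for all $j\le S$.
Since $\Pr(\mu_j\le x)\le Cx^{D_j}$ by (\ref{eq:pdf}), we obtain
$\Pr(\xi\le\delta)\le C\delta$.

The last claim of (b) follows by applying Corollary \ref{cor:size}, with
$S=p=1$, to the first columns of the precoders.
\end{IEEEproof}

Once the diversity order is full, further precoders improve only the coding
gain. The mean squared chordal error in quantizing the dominant $S$-dimensional
subspace decays as $B^{-1/(S(N-S))}$ \cite{Dai}. The outage probability converges
with an exponent that is $S$ times larger. Let $P_\infty(x)=\Pr(\mu_p\le x)$, and
let $P_B(x)$ be the infimum of $P_\cF(x)$ over the codebooks of size $B$, taken
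separately for each $x$.

\begin{theorem}\label{th:gain}
Let $S<N$. There are $c,C>0$, depending only on $M$ and $N$, such that for all
$B>D_p$ and $0<x\le1$,
\[
cB^{-1/(N-S)}\le\frac{P_B(x)}{P_\infty(x)}-1\le CB^{-1/(N-S)} .
\]
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:gain}.
\end{IEEEproof}

Thus a small relative excess $\epsilon$ in outage probability costs
$(N-S)\log_2(1/\epsilon)+O(1)$ index bits.

\section{Numerical Results}

Table \ref{tab} evaluates (\ref{eq:d}) for $M=N=8$ and $S=4$. The entries are
exact values of the formula, and no simulation is involved. The last row
describes the ZF receiver. Nine precoders give the diversity order that antenna
selection obtains with $70$, and eight do not. The saving grows with the array.
For $N=32$, $M=8$, and $S=4$, the minimum size is $33$, against $35960$ antenna
subsets.

\begin{table}[h]
\centering
\caption{Optimal diversity order for $M=N=8$ and $S=4$}\label{tab}
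\begin{tabular}{c|ccccccccc|c}
$B$&1&2&3&4&5&6&7&8&9&$D_p$\\\hline
$p=1$&32&64&64&64&64&64&64&64&64&64\\
$p=2$&21&42&45&48&49&49&49&49&49&49\\
$p=3$&12&24&28&32&35&36&36&36&36&36\\
$p=4$&5&10&13&16&19&21&23&24&25&25
\end{tabular}
\end{table}

The first two columns can be checked against \cite{PA}. One precoder gives an
$8\times4$ Rayleigh channel, and two orthogonal precoders give two independent
ones. The entry for $p=3$ and $B=2$ shows why $\Lambda_B$ is needed. Counting
dimensions would allow $r=5$ and predict diversity order $21$. However,
(\ref{eq:crit}) requires $\frac43\le\lambda\le\frac53$, and $\Lambda_2$ has no such
element. Hence $R=4$ and $d=24$, as independence requires.

\section{Conclusion}

We found the optimal diversity order of each ordered eigenvalue of a precoded
Rayleigh channel for every codebook size, and showed that almost every codebook
attains it. At most $M+N-1$ precoders preserve all the exponents of ideal
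multiple beamforming.

The results concern fixed arrays, and their constants are not optimized. We do
not give a deterministic construction of generic codebooks, and we do not decide
whether the logarithm in Theorem \ref{th:main} is necessary. The
diversity-multiplexing tradeoff of a small codebook under joint maximum
likelihood decoding is also not determined here.

\appendices

\section{Proof of Theorem \ref{th:rank}}\label{app:rank}

A \emph{configuration} is a nonzero finite-dimensional complex vector space $V$
with subspaces $E_1,\ldots,E_B$. The \emph{slope} of a nonzero subspace
$W\subset V$ is $\sum_b\dim(W\cap E_b)/\dim W$. The configuration is
\emph{semistable} if $V$ has the largest slope among its subspaces.

Put $\phi(\lambda)=B/(B-\lambda)$, with $\phi(B)=\infty$. This increasing map sends
$a_i$ to $a_{i+1}$ and $B-a_{i+1}$ to $B-a_i$. It satisfies $\phi(\lambda)\le\lambda$
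when $\lambda(B-\lambda)\ge B$. Therefore,
\begin{equation}\label{eq:succ}
\text{if $a\in\Lambda_B$, then no $\lambda\in\Lambda_B$ satisfies $a<\lambda<\phi(a)$.}
\end{equation}
We also use a standard fact about Schubert varieties. Let $W\subset\CC^n$ have
dimension $n'$, and let $\max(0,n'+l-n)\le l'\le\min(n',l)$. The $l$-dimensional
subspaces that meet $W$ in dimension at least $l'$ form an irreducible subvariety
of the Grassmannian, with codimension
\begin{equation}\label{eq:schub}
l'(n-n'-l+l').
\end{equation}

\subsection{Slopes of Semistable Configurations}

Let $\mathcal T\subset[0,B]$ be the set of slopes of semistable configurations. We
show that $\mathcal T\subset\Lambda_B$, using linear versions of the two
reflections in \cite{KRS}. Let $(V;E_1,\ldots,E_B)$ be semistable with slope
$\lambda$.

First, if $\lambda>0$, a line in a nonzero $E_b$ has slope at least one. Hence
$\mathcal T$ does not meet $(0,1)$.

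Second, choose an inner product on $V$. For any subspace $W$,
\[
\sum_b\dim(W^\perp\cap E_b^\perp)=B\dim W^\perp-\lambda\dim V+\sum_b\dim(W\cap E_b)
\le(B-\lambda)\dim W^\perp,
\]
with equality for $W=0$. Hence $B-\lambda\in\mathcal T$.

Third, suppose $\lambda>1$ and put $\psi(\lambda)=B-\lambda/(\lambda-1)$. The $E_b$ span
$V$, since their span would otherwise have a larger slope. The kernel $K$ of the
sum map $\bigoplus_bE_b\to V$ thus has dimension $(\lambda-1)\dim V>0$. Let
$\pi_b:K\to E_b$ be the coordinate maps. For a subspace $K'\subset K$, put
$h=\sum_b\dim\pi_b(K')$ and $W=\sum_b\pi_b(K')$. Semistability gives
$h\le\lambda\dim W$. Since $K'$ lies in the kernel of the surjection
$\bigoplus_b\pi_b(K')\to W$, we have $\dim K'\le h-\dim W\le h(1-1/\lambda)$. Thus
\[
\sum_b\dim(K'\cap\ker\pi_b)=B\dim K'-h\le\psi(\lambda)\dim K' .
\]
For $K'=K$, equality holds because
$h\le\lambda\dim V=\frac{\lambda}{\lambda-1}\dim K$. So $(K;\ker\pi_1,\ldots,\ker\pi_B)$
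is semistable, and $\psi(\lambda)\in\mathcal T$.

The function $\psi$ increases on $(1,\infty)$. From $a_{i-1}=B-B/a_i$ we get
$\psi(a_i)=a_{i-2}$ for $i\ge2$. Hence $\psi$ is negative on $(a_1,a_2)$, and it maps
$(a_i,a_{i+1})$ into $(a_{i-2},a_{i-1})$ for $i\ge2$. Starting from
$(a_0,a_1)=(0,1)$, induction shows that $\mathcal T$ misses every interval
$(a_i,a_{i+1})$. It then also misses their images under $\lambda\mapsto B-\lambda$.
These intervals cover $[0,B]\setminus\Lambda_B$, so $\mathcal T\subset\Lambda_B$.

\subsection{The Largest Slope of a General Configuration}

Let $1\le s\le n$, and consider $B$-tuples of $s$-dimensional subspaces
$E_b\subset\CC^n$. A tuple \emph{admits the type} $(n';s_1,\ldots,s_B)$ if some $W$ of
dimension $n'$ has $\dim(W\cap E_b)\ge s_b$ for all $b$. This is a Zariski closed
condition, since Grassmannians are projective. A type is \emph{universal} if
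every tuple admits it. Only finitely many types can occur, so the tuples that
admit only universal types form a dense Zariski open set. We call these tuples
general. They share a largest slope $\lambda=\lambda(n,s)$, which is the maximum of
$\sum_bs_b/n'$ over the universal types with $n'>0$. We claim that
\begin{equation}\label{eq:slope}
\lambda(n,s)=\min\{a\in\Lambda_B:a\ge Bs/n\}.
\end{equation}

Fix a general tuple. The function $W\mapsto\sum_b\dim(W\cap E_b)-\lambda\dim W$ is
nonpositive and supermodular, so its zeros are closed under sums. There is thus
a subspace $W$ of slope $\lambda$ that contains all the others of this slope. The
configuration $(W;W\cap E_1,\ldots,W\cap E_B)$ is semistable, so
$\lambda\in\Lambda_B$. Clearly $\lambda\ge Bs/n$. If equality holds, (\ref{eq:slope})
follows.

Suppose $\lambda>Bs/n$, and let $n'=\dim W<n$ and $s_b=\dim(W\cap E_b)$. The type
$(n';s_1,\ldots,s_B)$ is universal, and so is every type obtained by permuting the
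$s_b$. A subspace that realizes a permuted type has dimension $n'$ and slope
$\lambda$, so it equals $W$. Hence all the $s_b$ have a common value $s'$, and
$\lambda=Bs'/n'$. The pairs $(W,(E_b))$ of this type project onto all tuples. By
(\ref{eq:schub}), this requires
\[
n'(n-n')\ge Bs'(n-n'-s+s').
\]
Since $s'/n'>s/n$, we have $(s-s')/(n-n')<s/n$. Dividing by $n'(n-n')$ gives
\[
1\ge\lambda\Bigl(1-\frac{s-s'}{n-n'}\Bigr)>\lambda\Bigl(1-\frac sn\Bigr),
\]
that is, $\lambda<\phi(Bs/n)$. If $a$ denotes the right side of (\ref{eq:slope}),
then $a\le\lambda<\phi(a)$. By (\ref{eq:succ}), $\lambda=a$.

\subsection{The Criterion}

If $N-r<s$, then $r$ is avoidable, and (\ref{eq:crit}) fails because $\lambda\le B$.
Assume now that $n=N-r\ge s$.

For dimension vectors $\mathbf u\le\mathbf v$ of an acyclic quiver, write
$\mathbf u\hookrightarrow\mathbf v$ if every complex representation of dimension
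$\mathbf v$ has a subrepresentation of dimension $\mathbf u$. Let
$\langle\mathbf u,\mathbf v\rangle=\sum_iu_iv_i-\sum_{i\to j}u_iv_j$. Schofield's
theorem \cite{Schofield}, in the form of \cite[Th.~2.1]{Reineke}, states that
\[
\mathbf u\hookrightarrow\mathbf v\quad\Longleftrightarrow\quad
\langle\mathbf u',\mathbf v-\mathbf u\rangle\ge0\ \text{ for all }\
\mathbf u'\hookrightarrow\mathbf u .
\]
We apply it to the quiver with one arrow from each of $B$ outer vertices to a
central vertex, with $\mathbf v=(N;S,\ldots,S)$ and $\mathbf u=(n;s,\ldots,s)$. Having
a subrepresentation of a given dimension is a closed condition. It is therefore
enough to test the representations with injective arrows, which are tuples of
subspaces. Thus $\mathbf u\hookrightarrow\mathbf v$ means that $r$ is unavoidable, and
$\mathbf u'=(n';s_1,\ldots,s_B)\hookrightarrow\mathbf u$ means that $\mathbf u'$ is a
universal type. Since $\mathbf v-\mathbf u=(r;k,\ldots,k)$,
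\[
\langle\mathbf u',\mathbf v-\mathbf u\rangle=n'r-(r-k)\sum_bs_b .
\]
So $r$ is unavoidable exactly when $\lambda(n,s)(r-k)\le r$. By (\ref{eq:slope}),
this is (\ref{eq:crit}).

Condition (\ref{eq:crit}) always implies $Bs(r-k)\le r(N-r)$. We check the
converse in the two stated cases. If $p=S$, then $s=1$, and the inequality forces
$n\ge1$. A proper subspace of dimension $n'$ contains at most $n'$ of $B$ general
lines, so $\lambda(n,1)=\max\{1,B/n\}$. This value satisfies (\ref{eq:crit}). If
$r=p$ and $S<N$, then $s\le N-p$, and the integer $\lambda=\min(p,B)$ satisfies
(\ref{eq:crit}).

\section{Proof of Theorem \ref{th:cond}}\label{app:cond}

\subsection{Genericity}

We follow \cite{Kleiman}. For a product $O$ of Schubert cells, consider the
morphism $GL_N(\CC)\times O\to\cG^B$ given by $(g,y)\mapsto g^{-1}y$. Its source is
smooth. By generic smoothness \cite[Cor.~III.10.7]{Hartshorne}, its critical
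values lie in a proper Zariski closed set. If $[\cF]$ is not a critical value,
then every $y=g[\cF]\in O$ satisfies
\begin{equation}\label{eq:trans}
\mathfrak{gl}_N\cdot y+T_yO=T_y\cG^B .
\end{equation}
This is condition G1 for $O$, and there are finitely many $O$. For each $p$ and
each avoidable $r$, the codebooks that violate G2 also form a proper Zariski
closed set. Pulling these sets back to matrices gives the required polynomial.

\subsection{One Uniformly Distributed Precoder}

Fix $\bS=\diag(\sigma_1,\ldots,\sigma_N)$ with $\sigma_i=\sqrt{\mu_i}$. Let $\bF$ be
uniformly distributed among the $N\times l$ matrices with orthonormal columns, and
let $j\le\min(l,Y)$. We show that
\begin{equation}\label{eq:one}
\Pr\bigl(\mu_j(\bS\bF)\le x\bigr)\le C\beta_j(x)^{l-j+1}.
\end{equation}
Let $\bG$ be uniform on the spectral norm unit ball of $\CC^{N\times l}$. By unitary
invariance, we may take $\bF=\bG(\bG^\dag\bG)^{-1/2}$. Then $\bA=\bS\bG$ satisfies
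$\mu_j(\bA)\le\mu_j(\bS\bF)$.

There is a set $I$ of $j-1$ rows of $\bA$ such that every other row has squared
distance at most $\binom N{j-1}\mu_j(\bA)$ from their span. This is clear if
$\rank\bA<j$. Otherwise, we use the standard maximum volume choice, in which $I$
maximizes the Gram determinant $\Delta_I$. The Cauchy--Binet formula gives
$\binom N{j-1}\Delta_I\ge\prod_{i<j}\mu_i(\bA)$. Interlacing gives
$\Delta_{I\cup\{i'\}}\le\prod_{i\le j}\mu_i(\bA)$. The squared distance of row $i'$ is
$\Delta_{I\cup\{i'\}}/\Delta_I$, and the assertion follows.

Hence $\mu_j(\bA)\le x$ implies that, for some $I$, each row $i\notin I$ of $\bG$ with
$\mu_i>0$ is within $\sqrt{Cx/\mu_i}$ of the span of the rows of $\bG$ in $I$. Fix $I$
and these $j-1$ rows. Row $i$ is then confined to a subset of the unit ball of
$\CC^l$ with volume at most $C\min\{1,x/\mu_i\}^{l-j+1}$, where $x/0=\infty$. These
bounds are nondecreasing in $i$, so their product over $i\notin I$ is at most
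$C\beta_j(x)^{l-j+1}$. The density of $\bG$ is bounded, and summing over $I$ proves
(\ref{eq:one}).

\subsection{Decoupling the Precoders}

Given the eigenvalues, $\bH^\dag\bH$ has the law of $\bQ^\dag\bS^2\bQ$ with $\bQ$ Haar
unitary. We may therefore replace $\bH$ by $\bS\bQ$. Let $\bL_1,\ldots,\bL_B$ be
independent of each other and of $\bQ$, each uniform on a fixed compact
neighborhood of $\bI$ among the invertible lower triangular matrices. Consider
\[
\Phi(\bQ,\bL_1,\ldots,\bL_B)=\bigl([\bL_1\bQ\bF_1],\ldots,[\bL_B\bQ\bF_B]\bigr)\in\cG^B .
\]
Let $y=\bQ[\cF]$, and let $O$ be the product of cells that contains $y$. After we
apply $\bL_b^{-1}$ to the $b^{th}$ factor, the image of the differential of $\Phi$ is
$\mathfrak u_N\cdot y+T_yO$. Every complex matrix is the sum of a skew-Hermitian
matrix and a lower triangular one, and the latter moves $y$ along $O$. By
(\ref{eq:trans}), $\Phi$ is therefore a submersion of real manifolds. A submersion
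is locally a coordinate projection, so it carries a bounded density of compact
support to a bounded density. Thus the law of $\Phi$ is at most $C$ times the law
of $B$ independent uniform flags. This constant does not involve $\bS$.

Take the QR decomposition $\bL_b\bQ\bF_b=\tilde\bF_b\bT_b$. Then
$\|\bT_b^{-1}\|\le C$. Also $\bS\bL_b=\bL_b'\bS$, where $\bL_b'$ is lower triangular
with entries $(\bL_b)_{ij}\sigma_i/\sigma_j$ for $i\ge j$, and $0/0=0$. Since the
$\sigma_i$ are nonincreasing, $\|\bL'_b\|\le C$ uniformly in $\bS$. Now
$\bS\tilde\bF_b=\bL_b'\bS\bQ\bF_b\bT_b^{-1}$, and $\bT_b^{-1}$ is upper triangular.
Consequently,
\[
\mu_j\bigl(\bS\tilde\bF_b^{(l)}\bigr)\le C\mu_j\bigl(\bS\bQ\bF_b^{(l)}\bigr)
\qquad\text{for all }j\le l\le S .
\]
The left side depends only on the flag $[\bL_b\bQ\bF_b]$. The probability in part
(a) is hence at most $C\prod_b\Pr(\mu_{j_b}(\bS\bF^{(l_b)})\le Cx_b)$, with $\bF$
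uniformly distributed. Part (a) now follows from (\ref{eq:one}).

\subsection{Avoidable Ranks}

Let $r$ be avoidable, and let $\bV$ be an $N\times r$ matrix with orthonormal
columns. If $\mu_p(\bV^\dag\bF_b)=0$ for all $b$, then $U=\ker\bV^\dag$ satisfies
(\ref{eq:block}), which contradicts G2. By compactness,
\begin{equation}\label{eq:compact}
\max_b\mu_p(\bV^\dag\bF_b)\ge c\qquad\text{for all such }\bV .
\end{equation}
If $R<Y$, then $r=R+1$ is avoidable. Let $\bV$ hold the first $R+1$ right singular
vectors of $\bH$. Then $\bH^\dag\bH\succeq\mu_{R+1}\bV\bV^\dag$, and (\ref{eq:compact})
gives part (b).

\section{Proof of Theorem \ref{th:main}}\label{app:main}

It remains to prove part (a). Let $r$ attain the minimum in (\ref{eq:d}). Consider
the variety of tuples $(U,\spn\bF_1,\ldots,\spn\bF_B)$ that satisfy (\ref{eq:block})
with $\dim U=N-r$. It is the union of the $GL_N(\CC)$-translates of its fiber over
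one $U$. By (\ref{eq:schub}), it is irreducible and has dimension
\[
r(N-r)+BS(N-S)-Bs(r-k).
\]
Since $r$ is unavoidable, it projects onto all $B$-tuples of $S$-dimensional
subspaces. By the theorem on the dimension of fibers, every codebook thus has a
family of admissible $U$ with dimension at least $r(N-r)-Bs(r-k)$. Since $r\le M$,
the channels with a given kernel $U$ form a set of dimension $Mr$. Hence the
closed algebraic cone
\[
\mathcal Z=\{\bH:\rank\bH\bF_b\le k\text{ for all }b\}
\]
has dimension at least $Mr+r(N-r)-Bs(r-k)=MN-d$. Because $\|\bF_b\|\le1$, the
quantity $\max_b\mu_p(\bH\bF_b)$ is at most the squared Frobenius distance from $\bH$
to $\mathcal Z$.

Suppose $d<MN$. By the projective dimension theorem
\cite[Th.~I.7.2]{Hartshorne}, every $(d+1)$-dimensional subspace of
$\CC^{M\times N}$ contains a complex line through the origin that lies in
$\mathcal Z$. The direction $\bH/\|\bH\|_F$ can be generated by drawing such a
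subspace uniformly and then drawing a uniform unit vector in it. A uniform unit
vector in $\CC^{d+1}$ has squared distance at most $t\le1$ from a given complex line
with probability $t^d$. Independently of the direction, $\|\bH\|_F^2\le2MN$ with
probability at least $\frac12$, by Markov's inequality. Taking $t=x/(2MN)$ proves
part (a).

The only other possibility is $d=MN$. In that case,
$P_\cF(x)\ge\Pr(\|\bH\|_F^2\le x)\ge e^{-1}x^d/d!\ge\frac12(x/(2d))^d$.

\section{Proof of Theorem \ref{th:gain}}\label{app:gain}

Put $m=N-S$. In this appendix, constants depend only on $M$ and $N$. Replacing a
precoder by an orthonormal basis of its span cannot decrease $\mu_p(\bH\bF_b)$, so
we assume orthonormal columns. We always have $\mu_p(\bH\bF_b)\le\mu_p$. By
(\ref{eq:pdf}), the pdf of $\mu_p$ at $t$ is at most $Ct^{D_p-1}$. Together with
Theorem \ref{th:main}(a) for the single precoder $\bI_N$, this gives
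$cx^{D_p}\le P_\infty(x)\le Cx^{D_p}$. We must therefore show that
$P_B(x)-P_\infty(x)$ is of order $B^{-1/m}x^{D_p}$.

\subsection{The Lower Bound}

We adapt the spherical cap argument of \cite{Mukkavilli}. Let
$\delta=B^{-1/m}/(4N)$ and
\[
\mathcal E=\{x<\mu_p\le(1+\delta)x,\ \mu_{p+1}\le x/2\}.
\]
Confine the $\mu_i$ with $i<p$ to fixed disjoint compact intervals in $[2,\infty)$,
and the $\mu_i/x$ with $p<i\le Y$ to fixed disjoint compact intervals in
$(0,\frac12]$, in decreasing order. This part of $\mathcal E$ has volume
$c\delta x^{Y-p+1}$, and the pdf (\ref{eq:pdf}) is at least $cx^{D_p-(Y-p+1)}$ on it.
Hence $\Pr(\mathcal E)\ge c\delta x^{D_p}$.

Let $\mathbf v_i$ be the right singular vectors of $\bH$. Suppose that $\mathcal E$
occurs and $\mu_p(\bH\bF_b)>x$. By the Courant--Fischer theorem, $\spn\bF_b$ contains
a unit vector $\mathbf f$ that is orthogonal to $\mathbf v_1,\ldots,\mathbf v_{p-1}$ and
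has $\|\bH\mathbf f\|^2>x$. With $t=|\mathbf v_p^\dag\mathbf f|^2$, we get
$1<t(1+\delta)+(1-t)/2$, so $t>1-2\delta$. The squared distance from $\mathbf v_p$ to
$\spn\bF_b$ is thus below $2\delta$.

This squared distance is independent of the eigenvalues and has the
$\mathrm{Beta}(m,S)$ law. It is below $2\delta$ with probability at most
$\binom{N-1}m(2\delta)^m\le1/(2B)$. By the union bound, every codebook satisfies
$P_\cF(x)\ge P_\infty(x)+\frac12\Pr(\mathcal E)$, which proves the lower bound.

\subsection{The Upper Bound}

Fix $\bH$ with $\mu_p>x$, and put $y_i=1-x/\mu_i$ for $i\le p$. Let
$[\bF\ \bF_\perp]$ be Haar unitary, where $\bF$ has $S$ columns, and let
$\bV=[\mathbf v_1\cdots\mathbf v_p]$. The $m\times p$ matrix $\bZ=\bF_\perp^\dag\bV$ is a
block of a Haar unitary matrix. Its density is proportional to
$\det(\bI-\bZ\bZ^\dag)^{S-p}$ on $\|\bZ\|<1$ \cite[Sec.~3.8]{Forrester}.

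If $\bZ^\dag\bZ\prec\diag(y_i)$, then
$\bV^\dag\bF\bF^\dag\bV=\bI-\bZ^\dag\bZ\succ\diag(x/\mu_i)$, and hence
$\mu_p(\bH\bF)>x$. The map $\bZ\mapsto\bZ\diag(\sqrt{y_i})$ sends the open unit ball
onto this event. It has Jacobian $\kappa=\prod_{i\le p}y_i^m$, and it does not
decrease the density. The event therefore has probability at least $\kappa$.
Averaging over $B$ independent precoders gives
\begin{equation}\label{eq:avg}
P_B(x)-P_\infty(x)\le E\bigl[(1-\kappa)^B\,\mathbf 1\{\mu_p>x\}\bigr].
\end{equation}

On $\mu_p\ge2x$, we have both $1-\kappa\le\theta:=1-2^{-pm}$ and
$1-\kappa\le pm\,x/\mu_p$. Since $B\ge D_p+1$, this region contributes at most
\[
C\theta^{B-D_p-1}\int_{2x}^\infty(x/t)^{D_p+1}t^{D_p-1}\,dt\le C\theta^Bx^{D_p}
\le CB^{-1/m}x^{D_p}
\]
to (\ref{eq:avg}).

On $x<\mu_p<2x$, put $\Pi=\prod_{i<p}y_i$ and $z=\mu_p/x-1$. For $i<p$, we use the
sharper bound $\mu_i-\mu_p\le\mu_iy_i$ in (\ref{eq:pdf}). We then integrate out
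$\mu_{p+1},\ldots,\mu_Y$ without their exponential factors, as in \cite{PA}. The
marginal pdf of $\mu_1,\ldots,\mu_p$ in this region is at most
\[
C\,\Pi^2\,\mu_p^{D_p-1}\prod_{i<p}\mu_i^{w_i-1}e^{-\mu_i}.
\]
Since $y_p\ge z/2$, we have $(1-\kappa)^B\le\exp(-B(\Pi z/2)^m)$. Moreover,
\[
\int_x^{2x}e^{-B(\Pi z/2)^m}\mu_p^{D_p-1}\,d\mu_p\le Cx^{D_p}B^{-1/m}\,\Pi^{-1}.
\]
The factor $\Pi^2$ absorbs $\Pi^{-1}$, and the remaining integrals converge. This
region also contributes at most $CB^{-1/m}x^{D_p}$, which completes the proof.

\begin{thebibliography}{99}
\bibitem{Sengul} E. Sengul, E. Akay, and E. Ayanoglu, ``Diversity analysis of
single and multiple beamforming,'' \emph{IEEE Trans. Commun.}, vol. 54, 2006.
\bibitem{Ordonez} L. G. Ord\'o\~nez, D. P. Palomar, A. Pag\`es-Zamora, and J. R.
Fonollosa, ``High-SNR analytical performance of spatial multiplexing MIMO
systems with CSI,'' \emph{IEEE Trans. Signal Process.}, vol. 55, 2007.
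\bibitem{PA} H. J. Park and E. Ayanoglu, ``An upper bound to the marginal PDF of
the ordered eigenvalues of Wishart matrices,'' arXiv:1201.0148, 2012.
\bibitem{PAbicmb} H. J. Park and E. Ayanoglu, ``Diversity analysis of
bit-interleaved coded multiple beamforming,'' arXiv:0809.5096, 2008.
\bibitem{LHsm} D. J. Love and R. W. Heath, Jr., ``Limited feedback unitary
precoding for spatial multiplexing systems,'' \emph{IEEE Trans. Inf. Theory},
vol. 51, 2005.
\bibitem{LHbf} D. J. Love and R. W. Heath, Jr., ``Necessary and sufficient
conditions for full diversity order in correlated Rayleigh fading beamforming
and combining systems,'' \emph{IEEE Trans. Wireless Commun.}, vol. 4, 2005.
\bibitem{LHostbc} D. J. Love and R. W. Heath, Jr., ``Diversity performance of
precoded orthogonal space-time block codes using limited feedback,''
\emph{IEEE Commun. Lett.}, vol. 8, 2004.
\bibitem{Zhang} H. Zhang, H. Dai, Q. Zhou, and B. L. Hughes, ``On the diversity
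order of spatial multiplexing systems with transmit antenna selection: A
geometrical approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Jalden} J. Jald\'en and B. Ottersten, ``On the maximal diversity order of
spatial multiplexing with transmit antenna selection,'' arXiv:cs/0702138, 2007.
\bibitem{Mondal} B. Mondal and R. W. Heath, Jr., ``A diversity guarantee and SNR
performance for unitary limited feedback MIMO systems,'' \emph{EURASIP J. Adv.
Signal Process.}, Art. 594928, 2008.
\bibitem{FG} M. A. Forbes and V. Guruswami, ``Dimension expanders via rank
condensers,'' in \emph{Proc. APPROX/RANDOM}, 2015.
\bibitem{JV} Y. Jiang and M. K. Varanasi, ``Spatial multiplexing architectures
with jointly designed rate-tailoring and ordered BLAST decoding, Part I,''
\emph{IEEE Trans. Wireless Commun.}, vol. 7, 2008.
\bibitem{ZT} L. Zheng and D. N. C. Tse, ``Diversity and multiplexing: A
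fundamental tradeoff in multiple-antenna channels,'' \emph{IEEE Trans. Inf.
Theory}, vol. 49, 2003.
\bibitem{Kleiman} S. L. Kleiman, ``The transversality of a general translate,''
\emph{Compositio Math.}, vol. 28, 1974.
\bibitem{Schofield} A. Schofield, ``General representations of quivers,''
\emph{Proc. London Math. Soc.} (3), vol. 65, pp. 46--64, 1992.
\bibitem{Reineke} M. Reineke, ``Dimension expanders via quiver
representations,'' arXiv:2202.07334, 2022.
\bibitem{BCDZ} J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, ``From random to
explicit via subspace designs with applications to local properties and
matroids,'' arXiv:2510.13777, 2025.
\bibitem{Edelman} A. Edelman, ``Eigenvalues and condition numbers of random
matrices,'' Ph.D. dissertation, MIT, 1989.
\bibitem{KRS} S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko, ``On sums
of projections,'' \emph{Funct. Anal. Appl.}, vol. 36, 2002.
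\bibitem{Dai} W. Dai, Y. Liu, and B. Rider, ``Quantization bounds on Grassmann
manifolds and applications to MIMO communications,'' \emph{IEEE Trans. Inf.
Theory}, vol. 54, 2008.
\bibitem{Hartshorne} R. Hartshorne, \emph{Algebraic Geometry}. Springer, 1977.
\bibitem{Mukkavilli} K. K. Mukkavilli, A. Sabharwal, E. Erkip, and B. Aazhang,
``On beamforming with finite rate feedback in multiple-antenna systems,''
\emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{Forrester} P. J. Forrester, \emph{Log-Gases and Random Matrices}.
Princeton Univ. Press, 2010.
\end{thebibliography}
\end{document}
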